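\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Asymptotically Tight Lower Bounds on the Multiple-Error Thresholds of High-Rate Analog Error-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest outliers that an analog error-correcting code can handle are determined by its heights $\hh_m$, where $m=1$ corresponds to detecting one error and $m=2\tau$ to correcting $\tau$ errors. Jiang \emph{et al.} proved that every real linear $[n,k]$ code of redundancy $r=n-k$ has $\hh_1\ge k/r$. We extend this bound to every fixed $m$ in the high-rate limit, with the best possible constant. As $n/r\to\infty$, every such code satisfies
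$$\hh_m\ge(\kappa_m-o(1))\,\frac kr,$$
where $\kappa_m$ is the value of an explicit optimization problem on trees. The bound is attained whenever $n^{1-1/m}\ll r\ll n$. We prove that $\kappa_m=m$ exactly when $m\le5$, that $\kappa_6=3+2\sqrt2$, and that $\sqrt{24m}-20\le\kappa_m\le\sqrt{24m}$ for all $m$. In particular, for $\sqrt n\ll r\ll n$ the optimal threshold ratio is $(4+o(1))n/r$ for correcting one error and $(8+o(1))n/r$ for correcting two.
\end{abstract}

\section{Introduction}\label{sec:1}
Analog hardware multiplies vectors by matrices quickly but inexactly. Every output entry is slightly perturbed, and a few entries may be far from their true values. Roth \cite{Roth} introduced analog error-correcting codes (Analog ECCs) to deal with such outliers. The rows of the stored matrix are taken from a linear $[n,k]$ code $\cC\subseteq\R^n$, so the exact product is a codeword $\bs c$. The device returns
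\begin{equation}\label{eq:model}
\bs y=\bs c+\bs\varepsilon+\bs e,
\end{equation}
where $\|\bs\varepsilon\|_\infty\le\delta$ and $\bs e$ is sparse. The decoder is responsible for the entries of $\bs e$ of magnitude above a threshold $\Delta$. One wants both $\Delta/\delta$ and the redundancy $r=n-k$ to be small.

This trade-off is governed by the height profile. The $m$-height $\hh_m(\bs c)$ of a nonzero vector is its largest absolute entry divided by its $(m+1)$st largest, and is $\infty$ if the latter is zero. Put
$$\hh_m(\cC)=\max_{\bs c\in\cC\setminus\{\bs0\}}\hh_m(\bs c),\qquad \Gamma_m(\cC)=2(\hh_m(\cC)+1).$$
The least ratio $\Delta/\delta$ at which $\cC$ corrects $\tau$ errors and detects $\sigma$ more is $\Gamma_{2\tau+\sigma}(\cC)$ \cite{Roth}.

The case $m=1$ is settled. Jiang \emph{et al.} \cite{JiangDet} proved by a trace estimate that
\begin{equation}\label{eq:source}
\hh_1(\cC)\ge k/r .
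\end{equation}
Li \emph{et al.} \cite{Li} raised this to $\lceil k/r\rceil$, which matches a construction in \cite{Roth}. The rounded bound also follows from Lavi's vector packing theorem \cite[Section 3.1]{Lavi}, and from a theorem of Ambrus and Grundbacher discussed there.

For $m=2$ and fixed $r\ge2$, the optimal threshold has order $n^{1+1/(r-1)}$, and for $r=2$ it is known exactly \cite{Li,JiangCor}. Larger redundancy brings the threshold down to order $n/r$. Roth \cite{Roth} obtained $\Gamma_2\le2\lceil2n/r\rceil$ for even $r$ with $n\le r(r-1)$. Wei and Roth \cite{WeiRoth} used disjunct matrices to obtain $\hh_m$ of about $mn/r$ for suitable parameters, and gave lower bounds on the row weights of such matrices. For arbitrary codes, \eqref{eq:source} gives only $\hh_m\ge\hh_1\ge k/r$, which is smaller by a factor of $m$. This leads to two questions.

\textbf{Problem A: For fixed $m$, what is the largest constant $\kappa$ such that all real linear $[n,k]$ codes satisfy $\hh_m(\cC)\ge(\kappa-o(1))k/r$ as $n/r\to\infty$?}

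\textbf{Problem B: For which $m$ is this constant equal to $m$, the value given by disjunct matrices?}

We answer both. The constant in \textbf{Problem A} is the number $\kappa_m$ of Definition~\ref{def:kappa}, and it is attained throughout the range $n^{1-1/m}\ll r\ll n$ (Theorem~\ref{th:main}). To our knowledge it had not been determined for any $m\ge2$. The answer to \textbf{Problem B} is $m\le5$. More precisely (Theorem~\ref{th:values}),
$$\kappa_m=m\ \ (m\le5),\qquad \kappa_6=3+2\sqrt2,\qquad \kappa_m<m\ \ (m\ge6),\qquad \kappa_m=\sqrt{24m}+O(1).$$
Thus Roth's single-error-correcting codes are asymptotically optimal among all real linear codes as $n/r\to\infty$. The case $m=1$ of Theorem~\ref{th:main} implies \eqref{eq:source} for all parameters; see Section~\ref{sec:disc}.

The main work is the lower bound, since no sparsity is assumed of the code. We show that in a suitable parity-check matrix, most columns are close to sums of boundedly many components, each shared by many columns. We then bound the sizes of the components by a localized trace estimate.

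Section~\ref{sec:2} collects definitions and tools. Section~\ref{sec:3} solves \textbf{Problem A}. Section~\ref{sec:4} solves \textbf{Problem B} and discusses the scope of the results. Section~\ref{sec:5} is a short conclusion.

\section{Preliminaries}\label{sec:2}

\subsection{Notations and Mathematical Definitions}
Table~\ref{tab:A} lists our notation. We always assume $1\le r<n$. Families of sets are indexed, so two members may be equal as sets.

\begin{table}[htbp]
\centering
\caption{Notation.}\label{tab:A}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l}
\hline\hline
Notation&Description\\ \hline
$[n]$&The set $\{1,\dots,n\}$.\\
$\mu(A)$&$(r/n)|A|$ for $A\subseteq[n]$, called the measure of $A$; thus $\mu([n])=r$.\\
$\int_A g\,d\mu$&$(r/n)\sum_{j\in A}g(j)$; the domain is $[n]$ if omitted.\\
$1_A$&The indicator function of $A$.\\
$\langle\cdot,\cdot\rangle$&The standard inner product.\\
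$\dist(\bs e,\cC)$&$\min_{\bs c\in\cC}\|\bs e-\bs c\|_\infty$.\\
$a\ll b$&$a/b\to0$.\\
\hline\hline
\end{tabular}
\end{table}

We use two classical theorems. The first describes the ellipsoid of least volume containing a unit ball.

\begin{theorem}[John \cite{John}]\label{th:john}
On every finite-dimensional real normed space $(W,\|\cdot\|)$ there is an inner product $(\cdot,\cdot)$, with norm $|\cdot|\le\|\cdot\|$, for which there are finitely many $\bs u_i\in W$ and $c_i>0$ such that $|\bs u_i|=\|\bs u_i\|=1$ and $\sum_ic_i(\bs w,\bs u_i)^2=|\bs w|^2$ for all $\bs w\in W$.
\end{theorem}

\begin{theorem}[Batson, Spielman and Srivastava {\cite[Theorem 3.1, $d=4$]{BSS}}]\label{th:bss}
If finitely many vectors $\bs v_i\in\R^r$ satisfy $\sum_i\bs v_i\bs v_i^T=I$, then there are $s_i\ge0$, at most $4r$ of them nonzero, with $I\preceq\sum_is_i\bs v_i\bs v_i^T\preceq9I$.
\end{theorem}

The next definition introduces the constant in our bound.

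\begin{definition}\label{def:kappa}
Let $\bs t=(t_1,\dots,t_s)$ have positive entries, where $s\ge0$. A \emph{$\bs t$-pattern} is a finite tree, bipartite between \emph{variables} and \emph{checks}, with the following data.
\begin{enumerate}
\item Each check has a color in $[s]$, and each variable is adjacent to exactly one check of each color.
\item Each variable has a label in $[-1,1]$. One variable, the \emph{root}, has label $1$.
\item At each check of color $a$, the sum of the adjacent labels has absolute value at most $1/t_a$.
\end{enumerate}
Let $N(\bs t)$ be the least number of variables in a $\bs t$-pattern, and put
$$\kappa_m=\inf\{\|\bs t\|_1: N(\bs t)>m\},$$
where $\bs t$ may have any length.
\end{definition}

If no $t_a$ exceeds $1$, the root and its checks form a pattern. If $\bs t$ has $m$ entries, all larger than $1$, each check of the root needs a further neighbor, so $N(\bs t)>m$. Hence
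\begin{equation}\label{eq:trivial}
1\le\kappa_m\le m .
\end{equation}

\subsection{Analog Error-Correcting Codes}
A decoder maps the vector $\bs y$ in \eqref{eq:model} either to a set of positions or to an alarm. It is a $(\tau,\sigma)$ decoder if two conditions hold whenever $\bs e$ has at most $\tau+\sigma$ nonzero entries. First, there is no alarm if $\bs e$ has at most $\tau$ nonzero entries. Second, any returned set contains every $j$ with $|e_j|>\Delta$ and no $j$ with $e_j=0$. By \cite[Theorem 1]{Roth}, such a decoder exists if and only if $\Delta/\delta\ge\Gamma_{2\tau+\sigma}(\cC)$.

We bound heights from below by finding sparse vectors near the code. If $\bs e$ has at most $m$ nonzero entries, $\|\bs e\|_\infty=1$, and $\dist(\bs e,\cC)\le d$ with $d>0$, then
\begin{equation}\label{eq:sparse}
\hh_m(\cC)\ge 1/d-1 .
\end{equation}
Indeed, we may assume $d<1$. A nearest codeword then has an entry of magnitude at least $1-d$, and at most $m$ entries of magnitude above $d$.

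\section{The Solution of \textbf{Problem A}}\label{sec:3}

\subsection{Geometric Insights}
Consider first a code defined by checksums of $s$ colors. Each position enters one checksum of each color, and a checksum of color $a$ has length $\Lambda/t_a$. There are $r=n\|\bs t\|_1/\Lambda$ checksums, so $\Lambda=\|\bs t\|_1n/r$. Entries of size $1/\Lambda$ can absorb an imbalance of at most $1/t_a$ in a checksum of color $a$. If the Tanner graph has no short cycles, a codeword of $m$-height at least $\Lambda$ therefore contains a $\bs t$-pattern among its $m$ largest entries. This explains Definition~\ref{def:kappa}.

We will find the same picture inside the noise zonotope of an arbitrary code. Checksums are replaced by large, almost disjoint sets of positions. A family $\cP$ of subsets of $[n]$ is a \emph{$(K,\alpha,\omega)$-system} if
\begin{itemize}
\item every point lies in at most $K$ members;
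\item every member has measure at least $\alpha$;
\item any two distinct members intersect in measure at most $\omega$.
\end{itemize}
Such a system satisfies
\begin{equation}\label{eq:count}
\sum_{P\in\cP}\mu(P)\le Kr,\qquad |\cP|\le Kr/\alpha .
\end{equation}
The component attached to a member $P$ is the average of the columns indexed by $P$. Lemma~\ref{lem:structure} writes most columns approximately as sums of components. Lemma~\ref{lem:trace} gives the components weights, which play the role of the $t_a$.

\subsection{Auxiliary Lemmas}
We begin by choosing the parity-check matrix. John's theorem was applied to the noise zonotope in \cite{JiangCor}, and the use of Theorem~\ref{th:bss} to select contact points follows Srivastava \cite{Sri}.

\begin{lemma}\label{lem:H}
Every $[n,n-r]$ code $\cC$ is the kernel of a matrix $H$ with at most $4r$ rows, each of $\ell_1$-norm at most $3$, such that $\dist(\bs f,\cC)\le\|H\bs f\|_2$ for all $\bs f\in\R^n$.
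\end{lemma}
\begin{proof}
Apply Theorem~\ref{th:john} to $W=\cC^\perp$ with the $\ell_1$-norm, and then Theorem~\ref{th:bss} to the vectors $\sqrt{c_i}\,\bs u_i$ in an orthonormal basis for $(\cdot,\cdot)$. We obtain at most $4r$ of the $\bs u_i$, and numbers $b_i>0$, with
$$|\bs w|^2\le\sum_ib_i^2(\bs w,\bs u_i)^2\le9|\bs w|^2\qquad(\bs w\in W).$$
Let $H$ have rows $b_i\bs u_i$. They span $W$ by the left inequality, and the right inequality at $\bs w=\bs u_i$ gives $b_i\le3$. Given $\bs f$, choose $\bs g\in W$ with $\langle\bs w,\bs f\rangle=(\bs w,\bs g)$ for all $\bs w\in W$. By duality,
$$\dist(\bs f,\cC)=\max_{\bs w\in W,\ \|\bs w\|_1\le1}\langle\bs w,\bs f\rangle\le|\bs g|\le\Big(\sum_ib_i^2(\bs g,\bs u_i)^2\Big)^{1/2}=\|H\bs f\|_2 .$$
\end{proof}

From now on $\bs x_j$ is $n/r$ times the $j$th column of this $H$, so that $H\bs f=\int f_j\bs x_j\,d\mu$. On the column space of $H$, define
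$$\|\bs v\|_Z=\min\{\|\bs f\|_\infty:H\bs f=\bs v\}.$$
This is the norm whose unit ball is the noise zonotope. Since $\|H\bs f\|_Z=\dist(\bs f,\cC)$,
\begin{equation}\label{eq:Z}
\|\bs v\|_Z\le\|\bs v\|_2,\qquad \dist(\bs e,\cC)=\frac rn\Big\|\sum_je_j\bs x_j\Big\|_Z .
\end{equation}
For nonempty $P\subseteq[n]$, put $\bs y_P=|P|^{-1}\sum_{j\in P}\bs x_j$.

The next lemma is purely combinatorial, in the spirit of F\"uredi's delta-system method \cite{Furedi}. As in the strong regularity lemma \cite{AFKS}, its error is an arbitrary function of its scale.

\begin{lemma}\label{lem:refine}
Given $K\ge1$, $\xi\in(0,1)$ and a function $\Phi:(0,1]\to(0,\infty)$, there is $\alpha_*>0$ such that the following holds for all $n,r$. Let $\mathcal A$ be a family of at most $Kr$ subsets of $G_0\subseteq[n]$, with every point in at most $K$ of them. Then there are $\alpha\in[\alpha_*,1]$, a set $G\subseteq G_0$ with $\mu(G_0\setminus G)\le\xi r$, and a $(K,\alpha,\Phi(\alpha))$-system $\cP$ of subsets of $G$, such that $A\cap G$ is a disjoint union of members of $\cP$ for every $A\in\mathcal A$.
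\end{lemma}
\begin{proof}
Define $M_0=K$, $\alpha_i=\xi/(2M_i)$ and $M_{i+1}=M_i+K^2/\Phi(\alpha_i)$. At stage $i$ we have a family of at most $M_ir$ sets, such that every point is in at most $K$ of them and every $A\in\mathcal A$ is a disjoint union of some of them. At stage $0$ it is $\mathcal A$.

Call a pair of distinct members \emph{heavy} if their intersection has measure above $\Phi(\alpha_i)$. The measures of all pairwise intersections sum to at most $K^2r$, so there are at most $K^2r/\Phi(\alpha_i)$ heavy pairs. Let $U$ be the union of their intersections.

Suppose $\mu(U)>\xi r/2$. Create a new empty set for each heavy pair. For each $j\in U$, choose one heavy pair whose intersection contains $j$, remove $j$ from both sets of the pair, and put $j$ in the new set of that pair. Each old set is the disjoint union of what is left of it and the new sets of its heavy pairs. So the new family is valid for stage $i+1$. The sum of the measures of all members has dropped by $\mu(U)$. It was at most $Kr$ initially, so at some stage $i\le2K/\xi$ we have $\mu(U)\le\xi r/2$.

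At that stage, delete $U$ from the ground set and from all members. Then, while some nonempty member has measure below $\alpha_i$, delete its points in the same way. Each member causes at most one deletion, so this removes measure at most $M_ir\alpha_i=\xi r/2$. The remaining points and nonempty members are the required $G$ and $\cP$, with $\alpha=\alpha_i$. Take $\alpha_*=\alpha_{\lceil2K/\xi\rceil}$.
\end{proof}

\begin{lemma}\label{lem:structure}
For every $\xi\in(0,1)$ there is an integer $K=K(\xi)$, and for every $\Phi:(0,1]\to(0,\infty)$ there is $\alpha_*=\alpha_*(\xi,\Phi)>0$, with the following property. Every code admits $\alpha\in[\alpha_*,1]$ and a $(K,\alpha,\Phi(\alpha))$-system $\cP$ such that $\|\bs x_j\|_2\le K$ whenever $j$ lies in a member of $\cP$, and
\begin{equation}\label{eq:additive}
\Big\|\bs x_j-\sum_{P\in\cP:\,j\in P}\bs y_P\Big\|_2\le\xi
\end{equation}
for all $j$ outside a set of measure at most $\xi r$.
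\end{lemma}
\begin{proof}
Put $M=48/\xi$, $\eta=\xi^3/32$ and $K=\lceil8M/\eta\rceil$. By decreasing $\Phi$, we may assume $\Phi(\alpha)\le\eta\alpha^2/(18K^2)$. Lemma~\ref{lem:H} gives $\int\|\bs x_j\|_1\,d\mu\le12r$, so the set $G_0=\{j:\|\bs x_j\|_1\le M\}$ misses measure at most $\xi r/4$.

For $j\in G_0$, round each entry of $\bs x_j$ toward zero to a multiple of $\eta$, obtaining $\bs x_j'$. For each row $i$ and each integer $\ell$ with $0<|\ell|\le M/\eta$, let
$$A_{i,\ell}=\{j\in G_0:\bs x'_j(i)=\ell\eta\}.$$
There are at most $Kr$ such sets, and every point is in at most $M/\eta$ of them. Apply Lemma~\ref{lem:refine} with $\xi/4$ in place of $\xi$ to obtain $\alpha$, $G$ and $\cP$. Then $\mu([n]\setminus G)\le\xi r/2$, and $\|\bs x_j\|_2\le M\le K$ on $G$.

Fix a row $i$. Write $g(j)=\bs x_j(i)$ and $\bar g_P=\bs y_P(i)$, and recall that $\int|g|\,d\mu\le3$. For $\phi\in\R^{\cP}$, expanding the square gives
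\begin{align*}
E(\phi)&:=\int_G\Big(g-\sum_P\phi_P1_P\Big)^2d\mu\\
&=\int_Gg^2d\mu-\sum_P\mu(P)\bar g_P^2+\sum_P\mu(P)(\phi_P-\bar g_P)^2+\sum_{P\ne P'}\phi_P\phi_{P'}\mu(P\cap P').
\end{align*}
Therefore, for every $\phi$,
\begin{equation}\label{eq:E}
E(\bar g)\le E(\phi)+\Phi(\alpha)\big(\|\phi\|_1^2+\|\bar g\|_1^2\big).
\end{equation}
Here $\|\bar g\|_1\le\alpha^{-1}\sum_P\int_P|g|\,d\mu\le3K/\alpha$.

For this $i$ the sets $A_{i,\ell}$ are pairwise disjoint. Hence on $G$ the rounded row $g'$ equals $\sum_P\phi_P1_P$ for some $\phi$ supported on pairwise disjoint members. This $\phi$ has $\|\phi\|_1\le\alpha^{-1}\int_G|g'|\,d\mu\le3/\alpha$. Also $(g-g')^2\le\eta|g|$, so $E(\phi)\le3\eta$. Now \eqref{eq:E} gives $E(\bar g)\le4\eta$. Summing over the rows,
$$\int_G\Big\|\bs x_j-\sum_{P\ni j}\bs y_P\Big\|_2^2d\mu\le16\eta r=\xi^3r/2 .$$
By Markov's inequality, \eqref{eq:additive} fails on a subset of $G$ of measure at most $\xi r/2$.
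\end{proof}

The last lemma replaces the trace estimate of \cite{JiangDet}. Its weights are a regularized form of Lewis's change of density \cite{Lewis}. Part (ii) says that, apart from boundedly many conflicts per component, the norm of a short combination is controlled by its largest weighted coefficient.

\begin{lemma}\label{lem:trace}
Given $K,L\ge1$ and $\alpha,\gamma\in(0,1]$, there are $D\ge1$ and $\omega>0$ such that the following holds for every code. Let $\cP$ be a $(K,\alpha,\omega)$-system with $\|\bs x_j\|_2\le K$ on all its members. Then there are weights $\lambda_P>0$ and a graph on $\cP$ of maximum degree at most $D$ such that
\begin{enumerate}
\item[(i)] $\sum_P\mu(P)\lambda_P\le(1+\gamma)r$;
\item[(ii)] if $\cI\subseteq\cP$ is an independent set with $|\cI|\le L$, and $|\phi_P|\lambda_P\le1$ for $P\in\cI$, then
$$\Big\|\sum_{P\in\cI}\phi_P\bs y_P\Big\|_Z\le1+2\gamma .$$
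\end{enumerate}
\end{lemma}
\begin{proof}
Put
$$\lambda_0=\frac\gamma K,\qquad\zeta=\frac\gamma{KL},\qquad B=\frac1{\alpha\lambda_0\zeta^2},\qquad D=B^2,\qquad\omega=\frac\gamma{K^2L^3B^2}.$$
Let $V$ be the span of the $\bs y_P$, so $\dim V\le r$. If $V=\{\bs0\}$, take $\lambda_P=\lambda_0$ and no edges. Otherwise minimize
$$F(Q)=\sum_P\mu(P)\sqrt{\lambda_0^2+\langle\bs y_P,Q\bs y_P\rangle}-\tfrac12\log\det Q$$
over positive definite operators $Q$ on $V$. Since the $\bs y_P$ span $V$, there is $c>0$ with $F(Q)\ge\sum_i(c\sqrt{q_i}-\frac12\log q_i)$, where the $q_i$ are the eigenvalues of $Q$. So the minimum is attained. At a minimizer set
$$\lambda_P=\sqrt{\lambda_0^2+\langle\bs y_P,Q\bs y_P\rangle},\qquad\bs z_P=Q^{1/2}\bs y_P/\lambda_P .$$
Then $\lambda_P\ge\lambda_0$ and $\|\bs z_P\|_2\le1$. The gradient of $F$ vanishes, so $\sum_P\mu(P)\bs y_P\bs y_P^T/\lambda_P=Q^{-1}$, that is,
\begin{equation}\label{eq:frame}
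\sum_P\mu(P)\lambda_P\,\bs z_P\bs z_P^T=I_V .
\end{equation}
Taking traces gives $r\ge\sum_P\mu(P)(\lambda_P-\lambda_0^2/\lambda_P)\ge\sum_P\mu(P)\lambda_P-\lambda_0Kr$. This is (i).

Let $\cN(P)=\{S\in\cP:|\langle\bs z_P,\bs z_S\rangle|>\zeta\}$. Evaluating the quadratic form \eqref{eq:frame} at $\bs z_P$ shows that $|\cN(P)|\le B$. Join distinct $P,P'$ when $\cN(P)\cap\cN(P')\ne\emptyset$. The relation $S\in\cN(P)$ is symmetric, so all degrees are at most $B^2$.

Let $\bs v=\sum_{P\in\cI}\phi_P\bs y_P$ be as in (ii). Apply \eqref{eq:frame} to $Q^{1/2}\bs v$ and multiply by $Q^{-1/2}$. Since $\mu(S)\bs y_S=\int_S\bs x_j\,d\mu$, we get
$$\bs v=\sum_S\mu(S)\langle Q^{1/2}\bs v,\bs z_S\rangle\bs y_S=\int f_j\bs x_j\,d\mu,\qquad
f_j=\sum_{S\ni j}\ \sum_{P\in\cI}\phi_P\lambda_P\langle\bs z_P,\bs z_S\rangle .$$
Each $f_j$ is a sum of at most $KL$ terms, each of absolute value at most $1$. Let $U$ be the set of points lying in two or more members of $\bigcup_{P\in\cI}\cN(P)$. Then $\mu(U)\le(LB)^2\omega$. The families $\cN(P)$, $P\in\cI$, are pairwise disjoint. So for $j\notin U$, at most one term of $f_j$ exceeds $\zeta$ in absolute value, and $|f_j|\le1+\gamma$. Using the definition of $\|\cdot\|_Z$ off $U$ and \eqref{eq:Z} on $U$,
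$$\|\bs v\|_Z\le1+\gamma+\int_U|f_j|\,\|\bs x_j\|_2\,d\mu\le1+\gamma+K^2L(LB)^2\omega=1+2\gamma .$$
\end{proof}

\subsection{Proof of the Bound}

\begin{theorem}\label{th:main}
Fix $m\ge1$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is $\rho=\rho(m,\epsilon)$ such that every real linear $[n,k]$ code $\cC$ with redundancy $r\ge1$ and $n/r\ge\rho$ satisfies
$$\hh_m(\cC)\ge(\kappa_m-\epsilon)\,\frac kr .$$
\item[(b)] Along every sequence of parameters with $n^{1-1/m}\ll r\ll n$, there are $[n,k]$ codes with $\hh_m(\cC)\le(\kappa_m+o(1))k/r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts 1--4 prove (a), and Part 5 proves (b).

\textbf{Part 1: Choice of parameters.}
Fix $\gamma\in(0,1/2]$. Put $\xi=\gamma/(8m)$, take $K=K(\xi)$ from Lemma~\ref{lem:structure}, and put $L=mK$. A \emph{type} is a vector of length at most $K$, possibly empty, whose entries are positive multiples of $\gamma/K$ with sum at most $1+3\gamma$. Let $R$ be the number of types. For $\alpha\in(0,1]$, take $D(\alpha)$ and $\omega(\alpha)$ from Lemma~\ref{lem:trace}, and define
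$$\nu(\alpha)=\frac{\gamma\alpha}{8RK^2},\qquad
\Phi(\alpha)=\min\Big\{\omega(\alpha),\ \frac{\gamma\alpha}{8KD(\alpha)},\ \frac{\nu(\alpha)}{2L(D(\alpha)+1)}\Big\}.$$
Lemma~\ref{lem:structure} now gives $\alpha_*$, which depends only on $m$ and $\gamma$.

Let $\cC$ be a code with $n/r>2m/\nu(\alpha_*)$. Take $\alpha$ and $\cP$ from Lemma~\ref{lem:structure}, and then the weights and the graph from Lemma~\ref{lem:trace}. Write $D=D(\alpha)$ and $\nu=\nu(\alpha)$. Any $m$ points have measure less than $\nu/2$.

\textbf{Part 2: Many columns of one type.}
Let $\lambda(j)=\sum_{P\ni j}\lambda_P$. By Lemma~\ref{lem:trace}(i), $\int\lambda\,d\mu\le(1+\gamma)r$. Hence the points with $\lambda(j)\le1+2\gamma$ have measure at least $\gamma r/(1+2\gamma)\ge\gamma r/2$. Discard those at which \eqref{eq:additive} fails, of measure at most $\gamma r/8$. Discard also those lying in two adjacent members of $\cP$. By \eqref{eq:count}, these have measure at most $D(Kr/\alpha)\Phi(\alpha)\le\gamma r/8$. Measure at least $\gamma r/4$ remains.

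For each remaining $j$, list the members containing it as $P_1(j),P_2(j),\dots$ in any order. Rounding their weights up to multiples of $\gamma/K$ gives a type. So there is a set $J$ of remaining points, with $\mu(J)\ge\gamma r/(4R)$, all of one type $\bs t=(t_1,\dots,t_s)$. In particular,
\begin{equation}\label{eq:type}
\|\bs t\|_1\le1+3\gamma,\qquad\lambda_{P_a(j)}\le t_a\quad(j\in J,\ a\in[s]).
\end{equation}

Put $J(P,a)=\{j\in J:P_a(j)=P\}$. While some nonempty $J(P,a)$ has measure below $\nu$, delete its points from $J$. There are at most $K^2r/\alpha$ pairs $(P,a)$, so the total loss is at most $\gamma r/(8R)$. At the end, $J$ is nonempty and every nonempty $J(P,a)$ has measure at least $\nu$.

\textbf{Part 3: Embedding a pattern.}
Let $\theta=(1+4\gamma)/\kappa_m$. Then $\|\bs t/\theta\|_1<\kappa_m$, so there is a $(\bs t/\theta)$-pattern with at most $m$ variables. It has at most $L$ checks. We map its variables injectively into $J$, and its checks injectively onto an independent set $\cI\subseteq\cP$, subject to one rule: if a variable goes to $j$, its check of color $a$ goes to $P_a(j)$.

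Send the root to any $j\in J$. The members containing $j$ are pairwise nonadjacent by Part 2. Treat the other variables in order of distance from the root. When a variable is reached, its parent check is already mapped and, since the pattern is a tree, its other checks are not. Let the parent check have color $a$ and image $P$. By the rule, $J(P,a)$ is nonempty, so its measure is at least $\nu$.

Let $\mathcal F$ consist of the members used so far and their neighbors, so $|\mathcal F|\le L(D+1)$. The points of $P$ that lie in a member of $\mathcal F\setminus\{P\}$ have measure at most $L(D+1)\Phi(\alpha)\le\nu/2$. The points already used have measure less than $\nu/2$. Send the variable to some $j\in J(P,a)$ outside both sets. The members $P_b(j)$, $b\ne a$, are distinct, pairwise nonadjacent and outside $\mathcal F$. So the embedding extends.

\textbf{Part 4: A sparse vector near the code.}
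Let $\bs e\in\R^n$ carry the labels of the pattern at the images of the variables, and be zero elsewhere. It has at most $m$ nonzero entries, and $\|\bs e\|_\infty=1$. For $P\in\cI$, let $\phi_P$ be the sum of the labels at the check mapped to $P$. If that check has color $a$, then $|\phi_P|\le\theta/t_a$, so $|\phi_P|\lambda_P\le\theta$ by \eqref{eq:type}. The rule in Part 3 gives
$$\sum_je_j\sum_{P\ni j}\bs y_P=\sum_{P\in\cI}\phi_P\bs y_P .$$
By \eqref{eq:Z}, \eqref{eq:additive} and Lemma~\ref{lem:trace}(ii),
$$\dist(\bs e,\cC)\le\frac rn\big((1+2\gamma)\theta+m\xi\big).$$
Now \eqref{eq:sparse} yields
$$\hh_m(\cC)\ge\frac nr\Big(\frac{(1+2\gamma)(1+4\gamma)}{\kappa_m}+\frac\gamma8\Big)^{-1}-1 .$$
Choosing $\gamma$ small and then $\rho$ large proves (a).

\textbf{Part 5: Tightness construction.}
Fix $\epsilon>0$ and $\bs t=(t_1,\dots,t_s)$ with $N(\bs t)>m$ and $\|\bs t\|_1\le\kappa_m+\epsilon$. We build a Tanner graph by the usual method of random choice and deletion. Take $r_a=\lfloor rt_a/\|\bs t\|_1\rfloor$ checks of color $a$, and $n'=\lceil(1+\epsilon)n\rceil$ variables. Each variable chooses one check of each color, uniformly and independently. Note that $r_a\to\infty$ and $n'/r_a\to\infty$.

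The check of color $a$ at a given variable has degree $1+\mathrm{Bin}(n'-1,1/r_a)$. By Chebyshev's inequality this exceeds $(1+\epsilon)n'/r_a$ with probability $o(1)$. For $2\le\ell\le m$, the expected number of cycles with $\ell$ variables is at most
\begin{equation}\label{eq:cycles}
(n')^\ell\Big(\sum_a r_a\cdot r_a^{-2}\Big)^\ell=O\big((n/r)^\ell\big)=o(n).
\end{equation}
Delete every variable that meets such an overloaded check or lies on such a cycle. In some outcome only $o(n)$ variables are deleted, and we keep exactly $n$ of the others. For large $n$, every check of color $a$ now has degree at most $\Lambda/t_a$, where
$$\Lambda=(1+\epsilon)^3\|\bs t\|_1\,n/r .$$
There are at most $r$ checks. Let $\cC$ be a $k$-dimensional space of vectors whose entries sum to zero at every check.

Suppose that $\bs c\in\cC$ has $\hh_m(\bs c)\ge\Lambda$. Scale it so that $c_i=\|\bs c\|_\infty=1$ for some $i$, and let $I\ni i$ index $m$ entries of largest magnitude. All other entries have magnitude at most $1/\Lambda$. So at a check of color $a$, the adjacent entries indexed by $I$ have a sum of magnitude at most $1/t_a$. The variables in $I$ and their checks form a forest. The component of $i$ is then a $\bs t$-pattern with at most $m$ variables, a contradiction. Thus $\hh_m(\cC)\le\Lambda$. Since $k/n\to1$ and $\epsilon$ was arbitrary, (b) follows.
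\end{proof}

\section{The Solution of \textbf{Problem B}}\label{sec:4}

\subsection{Evaluation of the Constant}
Write $\beta_a=1/t_a$. We first bound $N(\bs t)$ from each side.

\begin{lemma}\label{lem:upperN}
If $s\ge2$ and $t_1\ge\dots\ge t_s>1$, then
$$N(\bs t)-1\le\lceil(1-\beta_1)t_2\rceil+\sum_{a=2}^s\min\big\{\lceil(1-\beta_a)t_1\rceil,\ 2\lceil(1-\beta_a)t_2\rceil\big\}.$$
\end{lemma}
\begin{proof}
To the root's check of color $a$ we attach variables whose labels sum to $-(1-\beta_a)$. An attached variable whose other checks are leaves may have any label of magnitude at most $\beta_2$ if $a=1$, and at most $\beta_1$ if $a\ge2$. For $a\ge2$ we may use pairs instead. Attach a variable with label $-x$, where $0\le x\le\beta_2$, and attach a variable with label $x$ to its check of color $1$. That check has sum zero, and all other new checks are leaves of color at least $2$. Counting the variables gives the bound.
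\end{proof}

\begin{lemma}\label{lem:lowerN}
If $T>0$ and $\bs t=(T,T/2,2,\dots,2)$ has length $s\ge2$, then $N(\bs t)\ge(sT-1)/2$.
\end{lemma}
\begin{proof}
Hang a $\bs t$-pattern from its root. Consider a non-root variable with label $e$, and let $w$ count the variables in its subtree, itself included. We claim that
$$T|e|\le\begin{cases}2w&\text{if its parent check has color }1,\\2w-1&\text{if its parent check has color }2,\\w&\text{otherwise.}\end{cases}$$
We use induction on $w$. If its check of color $1$ is a child, with $p$ variables below it, then $T|e|\le1+2p$. If its check of color $2$ is a child, with $q$ variables below it, then $T|e|\le2+2q$, and this improves to $1+2q$ when $q\ge1$. The first two cases follow. In the third case both checks are children, and $w\ge1+p+q$. If $q\ge1$, averaging gives $T|e|\le1+p+q$. If $q=0$, then $T|e|\le\min\{1+2p,2\}\le1+p$. This proves the claim.

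Let $n_a$ count the variables below the root's check of color $a$. The labels of the children of that check have total magnitude at least $1-\beta_a$. By the claim, $n_1\ge(T-1)/2$, $n_2\ge(T-2)/2$, and $n_a\ge T/2$ for $a\ge3$. Hence $1+\sum_an_a\ge(sT-1)/2$.
\end{proof}

\begin{theorem}\label{th:values}
We have $\kappa_m=m$ for $1\le m\le5$, $\kappa_6=3+2\sqrt2$, and $\kappa_m\le m-3+2\sqrt2<m$ for $m\ge6$. Moreover, for all $m\ge1$,
$$\sqrt{24m}-20\le\kappa_m\le\sqrt{24m}.$$
\end{theorem}
\begin{proof}
For the lower bounds, let $N(\bs t)>m$. A color with $t_a\le1$ can be added to any pattern by means of leaf checks. So deleting such entries preserves $N(\bs t)>m$, and we may assume $t_1\ge\dots\ge t_s>1$ with $s\ge1$. If $s=1$, the labels $1,-1$ at one check form a pattern. Then $m=1<\|\bs t\|_1$, and the lower bounds hold. In Parts 1 and 2 we therefore assume $s\ge2$.

\textbf{Part 1: The bound $\kappa_m\ge\min\{m,3+2\sqrt2\}$.}
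Suppose $\|\bs t\|_1\le3+2\sqrt2$. We show that $m<\|\bs t\|_1$. For $a\ne b$, the Cauchy--Schwarz inequality gives $(\beta_a+2\beta_b)(t_a+t_b)\ge3+2\sqrt2$, so $(1-\beta_a)t_b\le2$. Thus each of the $s$ terms in Lemma~\ref{lem:upperN} is at most $2$. For $a\ge3$ we have $t_1+2t_a\le\|\bs t\|_1$ and $(t_1+2t_a)(\beta_1+\beta_a)\ge3+2\sqrt2$. Hence $\beta_1+\beta_a\ge1$, and the term of color $a$ is at most $1$.

If $\beta_1+\beta_2\ge1$, the first two terms are also at most $1$, and $m\le s<\|\bs t\|_1$. Otherwise $t_1+t_2>4$, and $m\le s+2<\|\bs t\|_1$.

\textbf{Part 2: The bound $\kappa_m\ge\sqrt{24m}-20$.}
Put $T=\min\{t_1,2t_2\}$ and $S=\sum_{a\ge3}t_a$. The term of color $a$ in Lemma~\ref{lem:upperN} is at most $(1-\beta_a)T+2$. For $a\ge3$, use $1-\beta_a\le t_a/4$ and $1<t_a$. This gives
$$m\le2T+4+\tfrac14S(T+8)\le\tfrac14(T+8)(S+8).$$
Since $t_1+t_2\ge3T/2$, the arithmetic--geometric mean inequality yields
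$$\|\bs t\|_1\ge\tfrac32(T+8)+(S+8)-20\ge2\sqrt{6m}-20 .$$

\textbf{Part 3: The bound $\kappa_m\le m-3+2\sqrt2$ for $m\ge6$.}
For $\epsilon>0$ take
$$\bs t=(1+\epsilon)\Big(1+\sqrt2,\ 1+\tfrac1{\sqrt2},\ 1+\tfrac1{\sqrt2},\ \underbrace{1,\dots,1}_{m-6}\Big).$$
In a $\bs t$-pattern, every check of the root has a variable below it. If the check of color $a$ has only one, all other checks of that variable are leaves. This forces $\beta_a+\beta_b\ge1$ for every $b\ne a$. But $\beta_1+\beta_2=\beta_1+\beta_3=1/(1+\epsilon)$. So each of the first three colors needs two variables, and $N(\bs t)\ge1+6+(m-6)>m$. Let $\epsilon\to0$. Together with \eqref{eq:trivial} and Part 1, this proves the first sentence of the theorem.

\textbf{Part 4: The bound $\kappa_m\le\sqrt{24m}$.}
We may assume $m\ge2$. In Lemma~\ref{lem:lowerN} take $s=\lceil\sqrt{3(m+1)/2}\,\rceil$ and $T=2(m+1)/s$. Then $N(\bs t)>m$ and
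$$\|\bs t\|_1=\frac{3(m+1)}s+2s-4\le\sqrt{24(m+1)}-2\le\sqrt{24m}.$$
\end{proof}

For $m\le5$, the disjunct-matrix argument of \cite{WeiRoth} gives tightness as soon as $r\gg\sqrt n$.

\begin{corollary}\label{cor}
Let $2\le m\le5$ and $\sqrt n\ll r\ll n$. The infimum of $\Gamma_m(\cC)$ over all real linear $[n,n-r]$ codes is $(2m+o(1))n/r$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorems~\ref{th:main}(a) and~\ref{th:values}. For the upper bound, repeat Part 5 of the proof of Theorem~\ref{th:main} with $\bs t=(1+\epsilon,\dots,1+\epsilon)$ of length $m$, but remove cycles only for $\ell=2$. For this, \eqref{eq:cycles} needs only $r\gg\sqrt n$. Two variables now share at most one check. So one of the $m$ checks at $i$ contains no other position of $I$, which gives the contradiction $1\le1/(1+\epsilon)$.
\end{proof}

\subsection{Discussion}\label{sec:disc}
\textbf{Relation to the single-error detection bound.}
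For $m=1$, the error term in Theorem~\ref{th:main}(a) can be removed. Repeat each column of a parity-check matrix of $\cC$ exactly $q$ times, obtaining a code $\cC'$ of length $qn$ and redundancy $r$. Suppose a word of $\cC'$ has one entry $x\ge1$ and all others in $[-1,1]$. Summing over the copies gives a word of $\cC$ with one entry at least $x-q+1$ and all others in $[-q,q]$. Thus $\hh_1(\cC')+1\le q(\hh_1(\cC)+1)$. Applying the theorem to $\cC'$ and letting $q\to\infty$ gives $\hh_1(\cC)+1\ge n/r$, which is \eqref{eq:source}.

\textbf{Discussion on the constructions.}
In the range of Theorem~\ref{th:main}(b), plain checksums are asymptotically as good as arbitrary real parity checks. For $m\le5$, checksums of nearly equal length suffice. The gain for $m\ge6$ comes from mixing lengths. For example, when $n^{5/6}\ll r\ll n$, the optimal threshold for correcting three errors is $(6+4\sqrt2+o(1))n/r$, about $11.66\,n/r$. It is attained by placing each position in one short checksum and in two that are $\sqrt2$ times as long.

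\textbf{Further discussion.}
Our results are asymptotic. The constant $\rho(m,\epsilon)$ comes from the iteration in Lemma~\ref{lem:refine} and is very large. The estimate $\kappa_m\sim\sqrt{24m}$ describes the limit in which $n/r\to\infty$ first and $m\to\infty$ afterwards. We have not proved an exact finite-length bound for $m\ge2$, and we ask whether $\hh_2(\cC)\ge2k/r$ holds for every code. We also leave open how far the range of $r$ in Theorem~\ref{th:main}(b) can be extended.

\section{Conclusion}\label{sec:5}
For each fixed $m$, the bound $\hh_1\ge k/r$ extends at high rate to $\hh_m\ge(\kappa_m-o(1))k/r$, and this is tight when $n^{1-1/m}\ll r\ll n$. The constant equals $m$ up to $m=5$, equals $3+2\sqrt2$ at $m=6$, and always lies within $20$ of $\sqrt{24m}$.

\begin{thebibliography}{99}
\bibitem{Roth} R. M. Roth, ``Analog error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 7, pp. 4075--4088, 2020.
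\bibitem{JiangDet} Z. Jiang, W. Liu, Z. Huang, B. Bai, G. Zhang, and H. Hou, ``Tight lower bounds on the single-error detection threshold for analog error-correcting codes,'' arXiv:2605.08973, 2026.
\bibitem{Li} Li \emph{et al.}, reference [2] of \cite{JiangCor}. The results are quoted as reported in Sections I and II-A of that paper.
\bibitem{Lavi} Y. Lavi, ``Vector packing and sharp bounds for matrices of bounded rank,'' arXiv:2612.02539, 2026.
\bibitem{JiangCor} Z. Jiang, W. Liu, Z. Huang, and H. Hou, ``Optimal exponent of the single-error correction threshold with fixed redundancy for analog error-correcting codes,'' arXiv:2608.08171, 2026.
\bibitem{WeiRoth} H. Wei and R. M. Roth, ``Multiple-error-correcting codes for analog computing on resistive crossbars,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
\bibitem{John} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}. Interscience, 1948, pp. 187--204.
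\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, no. 6, pp. 1704--1721, 2012.
\bibitem{Sri} N. Srivastava, ``On contact points of convex bodies,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 2050. Springer, 2012, pp. 393--412.
\bibitem{Furedi} Z. F\"uredi, ``On finite set-systems whose every intersection is a kernel of a star,'' \emph{Discrete Math.}, vol. 47, pp. 129--132, 1983.
\bibitem{AFKS} N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy, ``Efficient testing of large graphs,'' \emph{Combinatorica}, vol. 20, pp. 451--476, 2000.
\bibitem{Lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol. 63, pp. 207--212, 1978.
\end{thebibliography}

\end{document}
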